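# SHARP FEATURE BUDGETS FOR ARBITRARY ESTIMATORS OF PERIODIC DIFFUSION RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signed Gaussian-kernel U-statistic needs $\Theta(n)$ iid Fourier frequencies from a common proposal to preserve the exact estimator's risk for the weak residual of a scalar periodic velocity loop. This paper determines how far that budget falls when the estimator is unrestricted. The setting is the full periodic class, with a Gaussian reference, fixed bandwidth $h$ and squared residual at least $b/n$. If the frequencies are chosen before the data, $(1+o(1))\sqrt{(1+h^{-2})\log n}$ are necessary and sufficient at any fixed tolerance. If arbitrary linear features may be chosen adaptively, the answer is $(1+o(1))\sqrt{(1/2+h^{-2})\log n}$ feature pairs. Cutting either budget by a fixed fraction inflates the worst-case risk ratio by a power of $n$. The two constants come from interference between harmonics and from the energy of a single harmonic, respectively. Fixed relative accuracy needs only boundedly many frequencies. In contrast, the importance-weighted U-statistic needs polynomially many iid frequencies for exact-risk precision even when its proposal depends on the whole sample. The attaining estimators use the periodic model and may be biased. The budgets count features and exclude decoding time.

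## 1 INTRODUCTION

A frequency budget can reflect the information in the features, or only the way one statistic combines them. For weak diffusion residuals, the difference is as large as that between $\sqrt{\log n}$ and $n$. We identify the information limit, including its leading constant.

The target is $q=\mathrm{WSD}^2$, the squared RKHS norm of a weak continuity residual. Anonymous (2027) estimates it over a class of periodic velocity loops with an importance-weighted U-statistic. That paper finds optimal budgets of order $\sqrt{\log n}$ when the extra risk is compared with $q^2$, and of order $n$ when it is compared with the exact-kernel risk. Its lower bounds concern this statistic with one iid frequency law. Adaptive proposals and other estimators are left open. Table 1 gives the answers for the same model and risk benchmark.

Table 1: **Budgets at fixed tolerance.** Here $s=h^2$, and all guarantees are uniform over the periodic class with $q\ge b/n$. One frequency counts as two real features. The second row does not charge for constructing the proposal.

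| Procedure | Signal-relative | Exact-risk |
|---|---|---|
| U-statistic, common iid proposal (Anonymous, 2027) | $\Theta(\sqrt{\log n})$ | $\Theta(n)$ |
| U-statistic, sample-dependent iid proposal | $O(1)$ | $\Theta\big(n^{\frac1{s+2}}(\log n)^{-\frac{s+1}{s+2}}\big)$ |
| Any estimator, predeclared frequencies | $O(1)$ | $\sim\sqrt{(1+1/s)\log n}$ |
| Any estimator, adaptive linear features | $O(1)$ | $\sim\sqrt{(1/2+1/s)\log n}$ |

Theorems 1 and 2 give the two exact constants. The first lower bound allows any joint law for the frequencies and any nonlinear use of their sample means. The second also allows features of any shape, each selected from the previous answers. Theorem 3 gives the bounded signal-relative budget. Proposition 1 shows that adapting an iid proposal alone leaves a polynomial cost.

Quadrature features approximate the Gaussian kernel at geometric rates (Dao et al., 2017; Derevianko & Plonka, 2023; Plonka et al., 2026). At accuracy polynomial in $1/n$, those rates give order $\log n$ frequencies. To reach $\sqrt{\log n}$, we fit the loop to its feature means and then correct the fitted residual. The proofs combine a weighted Gaussian sampling inequality, an explicit perturbation hidden from any given frequency set, and a rotation-invariance argument for adaptive queries. Appendix B credits these tools and compares earlier results.

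## 2 Model, Procedures, and Precision Criteria

### 2.1 Periodic loops and the exact estimator

Fix $s=h^2>0$, $\tau>0$, $b>0$ and $0<a_-<L$. Let $\mathcal G$ contain **all** real, zero-mean, $2\pi$-periodic $C^1$ functions satisfying

$$\|g'\|_\infty\le L,\qquad a(g):=\frac1\pi\Big|\int_0^{2\pi}g(y)e^{-iy}\,dy\Big|\ge a_-.$$

A signal is $u(x)=g(rx)/r$, with unknown profile $g\in\mathcal G$ and unknown carrier $r\ge1$. It is the velocity of the loop at the evaluation time. We observe $n$ iid rows

$$(X_i,\Delta_i),\qquad \Delta_i=u(X_i)-T_i,$$

where $X_i\sim N(0,1)$ and $T_i\sim N(0,\tau^2)$ are independent.

Write $u(x)=\sum_{k\ne0}c_ke^{-ikrx}$ and $\psi(t)=e^{-t^2/2}$. Then $|c_k|\le L/(r|k|)$, $|c_1|=a(g)/(2r)$, and

$$F_u(\omega):=\mathbb E[u(X)e^{i\omega X}]=\sum_{k\neq0}c_k\psi(\omega-kr).\tag{1}$$

Let $\pi_s$ be the $N(0,1/s)$ density and $\mu(d\omega)=\omega^2\pi_s(\omega)\,d\omega$. The target is $q(u)=\|F_u\|_\mu^2$, the squared norm in $L^2(\mu)$. Define

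$$\widehat F(\omega)=\frac1n\sum_i\Delta_ie^{i\omega X_i},\qquad \widehat M=\frac1n\sum_i\Delta_i^2,\qquad U^\omega=\omega^2\,\frac{n|\widehat F(\omega)|^2-\widehat M}{n-1}.$$

The exact-kernel estimator is $U_n=\int U^\omega\pi_s(\omega)\,d\omega$. It is unbiased, and $\mathcal R_\infty$ denotes its mean-square error. Put

$$N=\log n,\qquad \beta=\frac s{s+2},\qquad\gamma=\frac s{s+1}.$$

We use the following facts from Anonymous (2027, Lemmas A.2 and A.3). Uniformly in $r$ and $g$,

$$q\asymp e^{-\beta r^2},\qquad \mathcal R_\infty\asymp\frac{r^2e^{-\gamma r^2}}n+\frac1{n^2}.\tag{2}$$

As $r\to\infty$, uniformly in $g$,

$$q\sim C_1a(g)^2e^{-\beta r^2},\qquad C_1=2\sqrt\beta/(s+2)^2.\tag{3}$$

The signal class is $\mathcal F_n=\{u:q(u)\ge b/n\}$. Its carriers satisfy $r^2\le N/\beta+O(1)$.

### 2.2 Procedures and precision criteria

A **predeclared procedure** with budget $m$ chooses $\omega_1,\dots,\omega_m\in\mathbb R$ from any joint law independent of the rows. It observes $\widehat F(\omega_1),\dots,\widehat F(\omega_m)$.

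An **adaptive procedure** with budget $m$ makes $2m$ successive queries $\sum_i\alpha_i\Delta_i$. Each vector $\alpha\in\mathbb R^n$ may depend on everything seen so far. Adaptive Fourier frequencies are a special case.

Both types may also use $X_1,\dots,X_n$, $\widehat M$ and independent randomness at no charge. The output $\widehat q$ is any measurable function of the available information. Thus the importance-weighted U-statistic, including its diagonal correction, is a predeclared procedure. Our constructions use only feature means.

Exact-risk precision requires

$$\mathfrak R(\widehat q):=\sup_{u\in\mathcal F_n}\frac{\mathbb E(\widehat q-q)^2}{\mathcal R_\infty}\le1+\varepsilon^2 .$$

Signal-relative precision requires $\mathbb E(\widehat q-q)^2-\mathcal R_\infty\le\varepsilon^2q^2$ throughout $\mathcal F_n$.

## 3 TWO SHARP EXACT-RISK BUDGETS

The sample-size thresholds below depend on the fixed model parameters and on $\delta,\varepsilon$. Proofs are in Appendix A.

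**Theorem 1** (Predeclared frequencies)**.** *Fix $\delta,\varepsilon\in(0,1)$. In the model of Section 2, for all sufficiently large $n$:*

*(a) Some deterministic set of at most $(1+\delta)\sqrt{(1+1/s)\log n}$ frequencies supports an estimator with $\mathfrak R\le1+\varepsilon^2$.*

*(b) Every predeclared procedure with $m\le(1-\delta)\sqrt{(1+1/s)\log n}$ has $\mathfrak R\ge n^{\delta^2/8}$.*

**Fitting replaces numerical integration.** Almost all frequencies lie on a grid with spacing close to $1/(s+1)$. The spacing does not shrink with $n$. The samples on this grid determine the coefficient at frequency $y$ with error of order $n^{-1/2}e^{\kappa y^2/2}$, where $\kappa<\gamma$. This growth is slow enough to estimate $q$ at rate $n^{-1/2}$. A correction using $O(N^{1/4})$ further frequencies recovers the exact estimator's leading variance. A sparse second grid handles large carriers.

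**Theorem 2** (Adaptive linear features)**.** *Fix $\delta,\varepsilon\in(0,1)$. In the model of Section 2, for all sufficiently large $n$:*

*(a) Some adaptive procedure with $m\le(1+\delta)\sqrt{(1/2+1/s)\log n}$ has $\mathfrak R\le1+\varepsilon^2$.*

*(b) Every adaptive procedure with $m\le(1-\delta)\sqrt{(1/2+1/s)\log n}$ has $\mathfrak R\ge n^{\delta/3}$.*

**The value of adaptivity.** The ratio of the two budgets tends to $\sqrt{2(s+1)/(s+2)}$, which lies between $1$ and $\sqrt2$. At $h=1$, they are $\sqrt{2\log n}$ and $\sqrt{1.5\log n}$ to leading order. Neither leading term depends on the tolerance. Accepting a risk ratio of $n^{o(1)}$ would not lower it.

## 4 INTERFERENCE AND THE GAP BETWEEN BUDGETS

Up to a polynomial factor, two harmonics at frequencies $y,y'>0$ contribute to $q$ through

$$\exp\{-(y-y')^2/4-\beta(y+y')^2/4\}.$$

The self-interaction at $y$ is $e^{-\beta y^2}$. The largest interaction involving $y$ is $e^{-\gamma y^2/2}$, attained at $y'=y/(s+1)$. These quantities reach the noise level $n^{-1/2}$ at $y=\sqrt{N/(2\beta)}$ and $y=\sqrt{N/\gamma}$. For a carrier near one, each unit of frequency holds one unknown complex coefficient, so these two cutoffs are the two budgets.

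An adaptive procedure first learns the carrier. It then chooses features that capture the interference between retained and omitted harmonics, leaving only the omitted energy. A predeclared frequency set could cancel interference at a particular carrier. Lemma A.3 shows that this cancellation cannot persist even over a carrier interval of length $1/m$.

### 4.1 Signal-relative precision

**Theorem 3** (Bounded signal-relative budget)**.** *In the model of Section 2, for each $\varepsilon\in(0,1)$ there is an integer $m$, independent of $n$, with the following property. For all sufficiently large $n$, some deterministic set of $m$ frequencies supports an estimator satisfying $\mathbb E(\widehat q-q)^2\le\varepsilon^2q^2$ throughout $\mathcal F_n$.*

This bounds the total risk. A spectral peak stays above the noise over a distance of order $\sqrt N$, and its logarithmic slope reveals its location. Boundedly many frequency pairs therefore cover all large carriers.

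### 4.2 Sample-dependent proposals

Keep the statistic $U^\nu_{n,m}=m^{-1}\sum_j(\pi_s/\nu)(\omega_j)U^{\omega_j}$, but allow the density $\nu$ to depend on all rows. Given the rows, the frequencies are iid from $\nu$. Require $\nu>0$ wherever $U^\omega\ne0$.

**Proposition 1** (Cost of signed importance sampling)**.** *In the model of Section 2, for sufficiently large $n$ and uniformly in $m\ge1$,*

$$\inf_\nu\mathfrak R(U^\nu_{n,m})-1\asymp\frac{n^{1/(s+2)}(\log n)^{-(s+1)/(s+2)}}m.$$

*The minimizing proposal has extra risk at most $Cq^2/m$ throughout $\mathcal F_n$.*

The diagonal correction makes $U^\omega$ negative at some noise-dominated frequencies. No iid proposal removes the variance caused by the opposite signs. The worst case is the intermediate signal scale identified by Anonymous (2027).

## 5 Discussion

For this class, exact-risk precision needs $O(n\sqrt{\log n})$ scalar feature evaluations. No adaptive choice of linear features reduces the number of feature means by more than a factor $\sqrt2$ asymptotically. The constant for procedures that are adaptive but restricted to Fourier features lies between those of Theorems 1 and 2. We do not determine it.

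The constructions rely on periodicity and the known Gaussian reference, and they give up unbiasedness. They remain valid on every subclass of $\mathcal G$. The lower bounds in Theorems 1 and 2 use the full class, in which many harmonics are unknown. Compactness arguments leave the sample-size thresholds nonexplicit. We make no claim about decoding time, finite-sample performance or learned velocity fields.

# A FEATURE BUDGETS: PROOFS AND SUPPORTING RESULTS

Constants $c,C>0$ may change between lines. They never depend on $n$ or on the signal.

## A.1 Shared estimates

Write $\phi$ for the standard normal density, $\|v\|_\phi^2=\mathbb Ev(X)^2$, and

$$Q(v,v')=\operatorname{Re}\int F_v\overline{F_{v'}}\,d\mu,\qquad q(v)=Q(v,v)\le\|v\|_\phi^2/s.$$

Every signal satisfies $\|u\|_\infty\le\pi L/r$, so $F_u$ and $F_u'$ are uniformly bounded. Values at $-\omega$ are the conjugates of values at $\omega$.

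Since $|kc_k|\le L$, changing the carrier in (1) from $r$ to $r'\ge1$, with coefficients fixed, changes the sum and its derivative by at most $C|r-r'|$. Completing the square gives, for $|y|\ge1$,

$$\|\psi(\cdot-y)\|_\mu\le C|y|e^{-\beta y^2/2},\qquad \|\psi'(\cdot-y)\|_\mu\le Cy^2e^{-\beta y^2/2}.\tag{4}$$

The noise $\xi=\widehat F-F_u$ is an average of centered iid variables with uniformly bounded moments. Hence

$$\mathbb E|\xi(\omega)|^p\le C_pn^{-p/2}\qquad(p\ge2).\tag{5}$$

**Trigonometric polynomials.** The Toeplitz matrix $(e^{-\lambda(k-l)^2})_{k,l}$ is bounded above and below, uniformly for $\lambda$ in compact subsets of $(0,\infty)$. Indeed, its symbol is a positive periodized Gaussian. Thus $\|v\|_\phi\asymp\|c\|_2$ for $v=\sum c_ke^{-ikrx}$ with $r\in[1,2]$. For $K\ge1$, we also have

$$\begin{aligned}q(v)&\le CK^2e^{-\beta K^2}\|v\|_\phi^2&&\text{if }c_k=0\text{ for }|k|<K,\\ q(v)&\ge ce^{-\beta K^2}\|v\|_\phi^2&&\text{if }r=1\text{ and }c_k=0\text{ for }|k|>K.\end{aligned}\tag{6}$$

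The first bound follows from (4). For the second, put $a=(s+2)/2$ and $e_k=c_ke^{-\beta k^2/2}$. Then $F_v\sqrt{\pi_s}$ is a constant multiple of $f(\omega)=\sum e_ke^{-a(\omega-k/a)^2/2}$. The Toeplitz bound gives $\int|f|^2\ge c\|e\|_2^2$, while $\|f\|_\infty\le C\|e\|_2$. At least half of $\int|f|^2$ therefore lies outside a fixed neighborhood of zero. This gives $\int\omega^2|f|^2\ge c\|e\|_2^2$, as required.

**Balls inside the class.** Fix $a_0\in(a_-,L)$. Let $V$ be a space of real zero-mean trigonometric polynomials with carrier $r\in[1,2]$ and degree $O(\sqrt N)$. Since $\|v'\|_\infty\le CN^{3/4}\|v\|_\phi$ on $V$, for large $n$

$$B(V):=\{a_0\sin(rx)/r+v:\ v\in V,\ \|v\|_\phi\le1/N\}\subset\mathcal F_n.\tag{7}$$

**Two cited inequalities.** Let $f$ be a linear combination of $M$ exponentials $e^{i\lambda x}$ with real $\lambda$. For an interval $I$ and a measurable subset $E$ of positive length, Nazarov (1993) gives

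$$\sup_I|f|\le(C|I|/|E|)^{M-1}\sup_E|f|,\tag{8}$$

with an absolute constant. For a real polynomial $p$ of degree at most two, a convex body $B\subset\mathbb R^D$ and a measurable subset $E$ of positive volume, Brudnyi & Ganzburg (1973) give

$$\sup_B|p|\le(4D|B|/|E|)^2\sup_E|p|.\tag{9}$$

## A.2 Stable recovery from few frequencies

For $\kappa\in(0,1)$ and $d>0$, define

$$\Gamma(\kappa,d)=\{(1-\kappa)t:\ t\in(\mathbb Z+\tfrac12)d,\ 0<t\le\sqrt{N/\kappa}+N^{1/4}\}.$$

This grid has $d^{-1}\sqrt{N/\kappa}+O(N^{1/4})$ points. For a finite set $\Omega\subset(0,\infty)$, let

$$\|G\|_\Omega=\max_{\omega\in\Omega}\frac{|G(\omega)|}{\omega+1/\omega}.$$

In the next two lemmas, $u,\tilde u\in\mathcal F_n$ have parameters $(r,c)$ and $(\tilde r,\tilde c)$. Write $G=F_{\tilde u}-F_u$ and $\rho=|\tilde r-r|$, and assume $n^{-1/2}\le Z\le n^{-1/4}$.

**Lemma A.1** (Weighted sampling)**.** *Fix $\kappa\in(0,1)$ and $0<d<r_0$. For large $n$, if $r\ge r_0$ and $\|G\|_{\Gamma(\kappa,d)}\le Z$, then*

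$$|\tilde c_k-c_k|\le C(Z+\rho)e^{\kappa k^2r^2/2}\quad\text{for all }k.$$

*Proof.* Put $\alpha=1-\kappa$, $e_k=(\tilde c_k-c_k)e^{-\kappa k^2r^2/2}$ and $f(t)=\sum_ke_ke^{-\alpha(t-kr)^2/2}$. Completing the square gives

$$e^{\kappa\alpha t^2/2}f(t)=\sum_k(\tilde c_k-c_k)\psi(\alpha t-kr)=G(\alpha t)+O(\rho).$$

Hence $|f(t)|\le C(Z+\rho)$ for $t\in(\mathbb Z+\frac12)d$ with $|t|\le\sqrt{N/\kappa}+N^{1/4}$. Also $|e_k|\le2LZ$ when $|k|r>\sqrt{N/\kappa}$.

Suppose $\|e\|_\infty/(Z+\rho)\to\infty$ along a sequence with $n\to\infty$. A maximizing index $k_*$ eventually satisfies $|k_*|r\le\sqrt{N/\kappa}$. Divide $f$ by $\|e\|_\infty$ and translate by $k_*r$. Pass to a subsequence along which the shifted coefficients, the lattice offset and $r\in[r_0,\infty]$ converge. The limiting function vanishes on a translate of $d\mathbb Z$. Its coefficients, again written $e_k$, satisfy $|e_k|\le|e_0|=1$.

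If $r=\infty$, the limit is a single nonzero Gaussian, a contradiction. Otherwise it equals $e^{-\alpha t^2/2}P(e^{\alpha rt})$, where

$$P(z)=\sum_ke_ke^{-\alpha k^2r^2/2}z^k$$

is holomorphic on $\mathbb C\setminus\{0\}$ and not identically zero. Let $\mathcal J(t)$ be the mean of $\log|P|$ on $|z|=e^{\alpha rt}$. The coefficient bound gives $\mathcal J(t)\le\alpha t^2/2+C$. By Jensen's formula, $\mathcal J$ is convex and its slope increases by at least $\alpha r$ at each lattice point. Thus $\mathcal J(t)\ge\alpha rt^2/(2d)-O(t)$ as $t\to\infty$. This contradicts $r>d$. □

Fix $d_1\ge1$, $d_2\in(0,1)$ and $\kappa_2\in(0,\gamma)$. Put $\kappa_1=\beta\gamma/16$ and

$$\Omega_0=\{1/j:1\le j\le N^{1/4}\},\qquad\Omega_1=\Gamma(\kappa_1,d_1),\qquad\Omega_2=\Gamma(\kappa_2,d_2).$$

Since $2\beta-\gamma=\beta\gamma$, we have $2\beta-\kappa_1>\gamma$. Since $\gamma/(1-\gamma)=s$, we can fix $s'$ with $\kappa_2/(1-\kappa_2)<s'<s$.

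**Lemma A.2** (Unknown carrier)**.** *The following hold uniformly for large $n$.*

*(i) For fixed $R$, if $\min(r,\tilde r)\le R$ and $\|G\|_{\Omega_0}\le Z$, then $\rho=o(1)$.*

*(ii) If, in addition, $\|G\|_{\Omega_2}\le Z$, then $|G(\omega)|+|G'(\omega)|\le C_RZe^{s'\omega^2/2}$ on $\mathbb R$.*

*(iii) There are $R_0,C$ such that $r,\tilde r\ge R_0$ and $\|G\|_{\Omega_1}\le Z$ imply*

$$|q(\tilde u)-q(u)|\le Cr^4e^{-(\beta-\kappa_1/2)r^2}Z.$$

*Proof.* (i) By symmetry assume $r\le R$. Along any sequence with $n\to\infty$, extract limits of all coefficients and both carriers, allowing $\tilde r\to\infty$. The limiting transforms are entire and agree at every $1/j$, so they coincide. Gaussian convolution is injective on tempered distributions. The limiting measures $\sum c_k\delta_{kr}$ and $\sum\tilde c_k\delta_{k\tilde r}$ therefore coincide, the second being zero if $\tilde r=\infty$. A finite limiting carrier has a nonzero first coefficient and is the least positive atom of its measure. The two limiting carriers must be equal.

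(ii) We first show that $\rho\le C_RZ$. Otherwise take a sequence with $Z/\rho\to0$. By (i), $\rho\to0$. Lemma A.1, with $r_0=1$, bounds $(\tilde c_k-c_k)/(\tilde r-r)$ by $Ce^{\kappa_2k^2r^2/2}$. Along a subsequence these quotients have limits $\dot c_k$. Since $\kappa_2<1$, dominated convergence gives

$$\frac{G(\omega)}{\tilde r-r}\longrightarrow\sum_k\{\dot c_k+kc_k(\omega-kr)\}\psi(\omega-kr).$$

The limit is entire and vanishes at every $1/j$, hence everywhere. Multiplication by $e^{\omega^2/2}$ gives an identity $\omega P_1(\omega)+P_2(\omega)=0$. Both $P_1$ and $P_2$ have period $2\pi i/r$, and

$$P_1(\omega)=\sum_kkc_ke^{-k^2r^2/2}e^{kr\omega}.$$

Shifting by the period forces $P_1=0$, contrary to $c_1\ne0$.

Lemma A.1 now gives $|\tilde c_k-c_k|\le C_RZe^{\kappa_2k^2r^2/2}$. The assertion follows from the carrier perturbation bound in Section A.1 and

$$\sum_ke^{\kappa_2k^2r^2/2}(|\psi|+|\psi'|)(\omega-kr)\le C(1+|\omega|)e^{\kappa_2\omega^2/[2(1-\kappa_2)]}.$$

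(iii) First suppose $r\le\tilde r$, and take $R_0\ge2d_1+1$. The grid $\Omega_1$ extends past every carrier in $\mathcal F_n$. It has consecutive points $w_0<w_1$ in $[r-2d_1,r]$. Put

$$A_j=c_1\psi(w_j-r),\qquad\tilde A_j=\tilde c_1\psi(w_j-\tilde r).$$

Then $|A_j|\ge c/r$. For $k\notin\{0,1\}$ and $r''\ge r$, we have $|w_j-kr''|\ge|k|r/2$. Apply either the trivial coefficient bound or Lemma A.1 with $r_0=2d_1$, using $\kappa_1\le1/16$ and $|\psi'(t)|\le Ce^{-t^2/4}$. The harmonics $k\ne1$ then contribute at most $C\min(1,Z+\rho)e^{-r^2/16}$ to $G(w_j)$. Consequently

$$|\tilde A_j/A_j-1|\le Cr^2Z+Cr\min(1,Z+\rho)e^{-r^2/16}.\tag{10}$$

For large $R_0$ and $n$, the right side is at most $1/2$. Moreover,

$$\log|\tilde A_1/A_1|-\log|\tilde A_0/A_0|=(w_1-w_0)\rho.$$

Combining this identity with (10), and absorbing the small multiple of $\rho$, gives $\rho\le Cr^2Z$. Lemma A.1 and (4) yield

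$$\|G\|_\mu\le Cr^4Ze^{-(\beta-\kappa_1)r^2/2}.$$

Multiply by $\|F_u\|_\mu+\|F_{\tilde u}\|_\mu\le Ce^{-\beta r^2/2}$ to obtain the claim. Since $r\rho=o(1)$, the bound is unchanged up to a constant when the carriers are exchanged. □

## A.3 Predeclared frequencies: attainability

*Proof of Theorem 1(a).* Let $\Omega=\Omega_0\cup\Omega_1\cup\Omega_2$. Choose $\widehat u\in\mathcal F_n$, with carrier $\widehat r$, whose discrepancy $\|\widehat F-F_{\widehat u}\|_\Omega$ is within $n^{-1/2}$ of the infimum. Selection from a countable dense set of value vectors makes this measurable. Then $G=F_{\widehat u}-F_u$ satisfies

$$\|G\|_\Omega\le Z:=2\|\xi\|_\Omega+n^{-1/2}.$$

The sum $\sum_{\omega\in\Omega}(\omega+1/\omega)^{-2}$ is bounded in $n$. By (5), $\mathbb EZ^p\le C_pn^{-p/2}$ for every $p\ge2$. In particular, the event $E=\{Z\le n^{-1/4}\}$ fails with probability smaller than every power of $1/n$.

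Put $J=\lceil N^{1/8}\rceil$. Let $\sigma$ be the midpoint rule for $\mu$ on $[-J,J]$ with mesh $1/J$, so a node $\omega$ has weight $\omega^2\pi_s(\omega)/J$. Define

$$q^\dagger=q(\widehat u)+2\operatorname{Re}\int\overline{F_{\widehat u}}(\widehat F-F_{\widehat u})\,d\sigma.$$

For a constant $R\ge R_0+2$, output $q^\dagger$ if $\widehat r\le R$ and $q(\widehat u)$ otherwise. The number of frequencies is at most

$$\Big(\frac1{d_1\sqrt{\kappa_1}}+\frac1{d_2\sqrt{\kappa_2}}\Big)\sqrt N+O(N^{1/4}).$$

Choose $d_1$ large, $d_2$ close to $1$ and $\kappa_2$ close to $\gamma$. The count is then at most $(1+\delta)\sqrt{N/\gamma}$.

**Large carriers.** Suppose $r\ge R-1$. On $E$, Lemma A.2(i) excludes $\widehat r<R_0$. Part (iii) and (2) give

$$\mathbb E[(q(\widehat u)-q)^2\mathbf 1_E]\le\frac{Cr^8e^{-(2\beta-\kappa_1)r^2}}n\le\frac{\varepsilon^2}2\mathcal R_\infty,\tag{11}$$

once $R$ is large enough. Fix such an $R$.

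**Bounded carriers.** Suppose $r\le R+1$. Direct expansion gives

$$\begin{aligned}q^\dagger-q={}&2\operatorname{Re}\int\overline{F_u}\,\xi\,d\sigma+2\operatorname{Re}\int\overline G\,\xi\,d\sigma\\&+2\operatorname{Re}\int\overline{F_{\widehat u}}\,G\,d(\mu-\sigma)-\int|G|^2d\mu.\end{aligned}$$

Apply Lemma A.2(ii) on $E$. By (5), the second term has root-mean-square size $O(1/n)$. The midpoint error in the third is at most $CZ/J$. For the fourth, choose $\eta\in(0,1)$ with $(1+\eta)s'<s$. Boundedness of $G$ gives $|G|^2\le C|G|^{1+\eta}$, so this term is at most $CZ^{1+\eta}$. On $E$, these three terms have mean square $o(1/n)$.

Put $f_\lambda(x)=\int\overline{F_u(\omega)}e^{i\omega x}\,d\lambda(\omega)$ for $\lambda\in\{\mu,\sigma\}$. Both functions are real and bounded, and $|f_\sigma-f_\mu|\le C(1+|x|)/J$. The first term is centered, with variance

$$\frac4n\operatorname{Var}\{\Delta f_\sigma(X)\}=\frac4n\operatorname{Var}\{\Delta f_\mu(X)\}+o(1/n).$$

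The leading expression is the first term of the Hoeffding variance decomposition of $U_n$, so it is at most $\mathcal R_\infty$. Since $\mathcal R_\infty\ge c_R/n$,

$$\mathbb E[(q^\dagger-q)^2\mathbf 1_E]\le(1+o(1))\mathcal R_\infty.\tag{12}$$

By Lemma A.2(i), on $E$ the output $q^\dagger$ is used only if $r\le R+1$, and $q(\widehat u)$ only if $r\ge R-1$. The output has bounded fourth moment, so $E^c$ contributes $o(n^{-2})$. Adding (11) and (12) proves the claim. □

## A.4 Predeclared frequencies: necessity

**Lemma A.3** (A hidden perturbation with large interference)**.** *Fix $\delta\in(0,1)$, and put $k_0=\lceil\delta m\rceil$ and $K=m+k_0$. For large $m$ and arbitrary $\omega_1,\dots,\omega_m$, the following holds for at least half, by length, of the carriers $r\in[1,1+1/m]$. There are $v\in\operatorname{span}\{\sin(krx):1\le k\le K\}$ and an integer $1\le l\le K$ such that*

$$\|v\|_\phi=1,\qquad F_v(\omega_j)=0\ \ (j\le m),\qquad|Q(v,\sin(lr\,\cdot))|\ge e^{-\gamma K^2/2-Cm}.$$

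*Proof.* We may assume $\omega_j\ge0$. Define $p_k$ by

$$P(\omega)=2\sinh(k_0r\omega)\prod_{j=1}^m(2\cosh r\omega-2\cosh r\omega_j)=\sum_{k=1}^K2p_k\sinh(kr\omega).$$

The polynomial $v(x)=\sum_kp_ke^{k^2r^2/2}\sin(krx)$ has $F_v=(i/2)\psi P$, which vanishes at every $\omega_j$. We normalize it at the end.

**Size of the perturbation.** On $[0,\infty)$, put

$$\Psi(\omega)=k_0\omega+\sum_j\max(\omega,\omega_j).$$

This function is convex, with slopes in $[k_0,K]$. Let $w$ maximize $\Psi(\omega)-(s+1)\omega^2/2$. Comparing one-sided derivatives shows that $\Psi$ is differentiable at $w$ and that $(s+1)w=\Psi'(w)\in[k_0,K]$. In particular $w\asymp m$. Convexity and maximality give

$$0\le D(x):=\Psi(w+x)-\Psi(w)-(s+1)wx\le\tfrac{s+1}2x^2\qquad(x\ge-w).\tag{13}$$

Set $S=\exp\{r\Psi(w)-(s+1)w^2/2\}$. Cauchy's coefficient estimate in the variable $e^{r\omega}$ gives

$$|p_k|\le2\cdot4^me^{r\Psi(\omega)-kr\omega}\qquad(\omega\ge0).$$

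Take $\omega=k/(s+1)$ and use $\Psi(\omega)-\Psi(w)\le(s+1)(\omega^2-w^2)/2$. Since $r-1\le1/m$, we obtain $|p_k|e^{k^2r^2/2}\le Se^{\gamma k^2/2+Cm}$. Therefore

$$\|v\|_\phi\le Se^{\gamma K^2/2+Cm}.\tag{14}$$

**Its interference.** Put $l=\lceil w\rceil$ and $r=1+t/m$, with $t\in[0,1]$. For $\omega\ge0$,

$$2\sinh(lr\omega)P(\omega)=e^{lr\omega+r\Psi(\omega)}\Pi(\omega),$$

where $|\Pi|\le1$ and

$$\Pi(\omega)=(1-e^{-2k_0r\omega})(1-e^{-2lr\omega})\prod_j\operatorname{sgn}(\omega-\omega_j)(1-e^{-r(\omega+\omega_j)})(1-e^{-r|\omega-\omega_j|}).$$

Use evenness and substitute $\omega=w+x$. For a constant $c_s>0$, this gives $Q(v,\sin(lr\,\cdot))=c_sw^2S\,I(t)$, with

$$I(t)=\int_{-w}^\infty\Big(1+\frac xw\Big)^2\Pi(w+x)\exp\Big\{rD(x)-\frac{s+1}2x^2+\frac{(s+1)wtx}m-\frac{(x+w-lr)^2}2\Big\}dx.$$

By (13) and $w-lr=O(1)$, the integrand is bounded in absolute value by $Ce^{-x^2/4}$ for large $m$. In view of (14), it suffices to prove $|I(t)|\ge1/m$ on at least half of $[0,1]$.

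**Cancellation cannot persist.** Write $x_j=\omega_j-w$. For $0<x\le w/2$, every $j$ with $|x_j|\le x$ contributes at least $x$ to $D(2x)+D(-2x)$. By (13), there are at most $Cx$ such indices. For $x>w/2$, the same bound follows from $m\le Cw$. After ordering by absolute value, we thus have $|x_j|\ge cj$.

Suppose the desired bound on $I$ fails along a sequence with $m\to\infty$. Pass to a subsequence along which:

- each $x_j$ converges in $[-\infty,\infty]$;
- $\prod_j\operatorname{sgn}(-x_j)$ is constant;
- $l-w\to\theta_0$ and $w/m\to\theta_1>0$.

Then $D$ converges pointwise. For fixed $x$, the factors of $\Pi(w+x)$ involving $k_0$, $l$ or $\omega+\omega_j$ have product tending to one, because $me^{-w}\to0$. The bound $|x_j|\ge cj$ controls the tail of the remaining product. Away from the limits of the $x_j$, it converges to a nonzero value independent of $t$. Dominated convergence gives

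$$I(t)\longrightarrow e^{-(\theta_0+\theta_1t)^2/2}\int_{\mathbb R}f(x)e^{(s+2)\theta_1tx}\,dx,$$

where $f$ is nonzero almost everywhere and has Gaussian decay. The limit is entire in $t$. It is not identically zero, by Fourier uniqueness, so it has finitely many zeros in $[0,1]$. Hence the length of $\{t:|I(t)|<1/m\}$ tends to zero, a contradiction. □

Population means that agree do not immediately give indistinguishable samples, because the design is random and the frequencies may cluster. The next lemma handles both issues, as well as the observation of $\widehat M$.

**Lemma A.4** (Indistinguishability)**.** *Let $m=O(\sqrt N)$. Suppose two signals satisfy $\|u\|_\phi=\|\tilde u\|_\phi$, $F_u(\omega_j)=F_{\tilde u}(\omega_j)$ for all $j$, and $\|u-\tilde u\|_\infty\le n^{-c}$. The total variation distance between their laws of $(X_{1:n},\widehat M,\widehat F(\omega_{1:m}))$ is $o(1)$, uniformly in the frequencies.*

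*Proof.* Take an $L^2(\phi)$-orthonormal basis $f_1,\dots,f_d$ of the real span of $\cos(\omega_jx)$ and $\sin(\omega_jx)$, so $d\le2m$. Each $|f_a|$ is at most $3$ on a subset of $[-1,1]$ of length at least one. By (8),

$$|f_a(x)|\le3\{C(1+|x|)\}^{2m},\qquad\mathbb Ef_a(X)^4\le(Cm)^{4m}=n^{o(1)}.$$

Chebyshev's inequality shows that the empirical Gram matrix is at least $I/2$ with probability $1-o(1)$.

Let $P$ project $\mathbb R^n$ onto the span of the vectors $f_a(X)=(f_a(X_i))_i$, and put $z=\tilde u-u$. On the preceding event,

$$|Pz(X)|^2\le\frac2n\sum_a\Big(\sum_if_a(X_i)z(X_i)\Big)^2.$$

The summands are centered, so the right side has expectation at most $4m\|z\|_\infty^2$. Thus $|Pz(X)|=o_P(1)$. Equality of the norms likewise gives $\sum_i(\tilde u^2-u^2)(X_i)=o_P(\sqrt n)$.

Given $X$, the observations are functions of two independent variables: $P\Delta$ and $|(I-P)\Delta|^2/\tau^2$. The first is Gaussian with covariance $\tau^2P$, and its two means differ by $o_P(1)$. The second is noncentral chi-square with $k\ge n/2$ degrees of freedom. Its two noncentrality parameters differ by $o_P(\sqrt n)$.

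The Poisson-mixture representation of the noncentral chi-square density gives $\partial_\lambda p_{k,\lambda}=(p_{k+2,\lambda}-p_{k,\lambda})/2$ and

$$\|p_{k+2,\lambda}-p_{k,\lambda}\|_1\le\sup_{j\ge k}\mathbb E|\chi_j^2/j-1|\le\sqrt{2/k}.$$

Both conditional total variation distances are therefore $o_P(1)$. Averaging over $X$ completes the proof. □

*Proof of Theorem 1(b).* Add unused frequencies so that $m=\lfloor(1-\delta)\sqrt{N/\gamma}\rfloor$. Put $\eta=\delta^2/8$. Since $\mathcal R_\infty\le C/n$, it suffices to rule out risk at most $n^{-1+2\eta}$ throughout $\mathcal F_n$.

Set $K'=\lceil3\sqrt{N/\beta}\rceil>K$ and $V_r=\operatorname{span}\{\sin(krx):1\le k\le K'+m\}$. Draw $r$ uniformly from $[1,1+1/m]$, and then $u$ uniformly from $B(V_r)$. Under the assumed risk bound, some realization of the frequencies and auxiliary randomness has average risk at most $n^{-1+2\eta}$. Fix it. Some carrier supplied by Lemma A.3 has conditional average risk at most twice this value. For this carrier, let $\mathcal A\subset B=B(V_r)$ be the signals with risk at most $8n^{-1+2\eta}$. Then $|\mathcal A|\ge3|B|/4$.

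Take $v$ and $y_0=\sin(lr\,\cdot)$ from Lemma A.3. Since $\gamma K^2\le(1-\delta^2)^2N+O(\sqrt N)$,

$$|Q(v,y_0)|\ge n^{-1/2+4\eta}.$$

Each frequency imposes one real linear condition on a sine polynomial. There is therefore a unit vector $e_2$ with harmonics in $[K',K'+m]$ and $F_{e_2}(\omega_j)=0$ for all $j$. By (6) and Cauchy–Schwarz, $|Q(e_2,y)|\le Cn^{-4}\|y\|_\phi$. Complete $e_2$ to an $L^2(\phi)$-orthonormal basis $e_1,e_2$ of $\operatorname{span}(v,e_2)$. Then $|Q(e_1,y_0)|\ge n^{-1/2+4\eta}/2$.

Let $\mathsf O$ rotate this plane by $\theta=n^{-\eta}$, with $\mathsf Oe_2=e_2\cos\theta+e_1\sin\theta$, and fix its orthogonal complement in $V_r$. The rotation preserves $\|u\|_\phi$ and every $F_u(\omega_j)$. On $B$, it also satisfies $\|\mathsf Ou-u\|_\infty\le n^{-\eta/2}$.

Consider the symmetric form $H(y,y')=Q(\mathsf Oy,\mathsf Oy')-Q(y,y')$. We have

$$H(e_2,\mathsf O^{-1}y_0)=\sin\theta\,Q(e_1,y_0)+O(n^{-4}),$$

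so its operator norm is at least $cn^{-1/2+3\eta}$. A second difference through the center of $B$ gives

$$\sup_{u\in B}|H(u,u)|\ge cN^{-2}n^{-1/2+3\eta}.$$

By (9), all but an $o(1)$ fraction of $B$ satisfies

$$|q(\mathsf Ou)-q(u)|>n^{-1/2+2\eta}.\tag{15}$$

The rotation preserves volume and moves the center of $B$ by $O(\theta)$. Since $N\theta\dim V_r\to0$, it maps all but an $o(1)$ fraction of $B$ into $B$. Hence some $u$ satisfies (15) with both $u$ and $\mathsf Ou$ in $\mathcal A$. By Chebyshev's inequality, the estimator distinguishes these two signals with error probability $O(n^{-2\eta})$. This contradicts Lemma A.4. □

## A.5 Adaptive linear features

*Proof of Theorem 2(a).* Fit $\widehat u$ as in Section A.3, using only $\Omega_0\cup\Omega_1$. Define $Z$, $E$ and $R$ as there. If $\widehat r>R$, output $q(\widehat u)$. Bound (11) still applies, because its proof does not use $\Omega_2$. Otherwise, on $E$ we have $r\le R+1$ and $\widehat r-r=o(1)$.

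**Refining the carrier.** Let $p_0=2\pi/r$. For $p\in[1/R,4\pi]$, define

$$A_j(p)=\int_{jp}^{(j+1)p}u(x)e^{2\pi ix/p}\,dx\qquad(j=0,1).$$

Each integral is the mean of $\Delta$ times the bounded feature $\mathbf 1_{[jp,(j+1)p]}(X)e^{2\pi iX/p}/\phi(X)$. Moment bounds and a union bound show that all the empirical estimates with $p\in n^{-1}\mathbb Z\cap[1/R,4\pi]$ have error at most $n^{-1/3}$, except on an event of probability $O(n^{-10})$. Remove that event from $E$.

We have $|A_0(p_0)|=p_0|c_1|\ge c_R$. With $e=p-p_0$, periodicity and integration by parts in $x$ give

$$A_1(p)-A_0(p)=\int_0^e\!\int_0^pu'(x+y)e^{2\pi ix/p}\,dx\,dy=-\frac{2\pi i}pA_0(p)\,e+O(e^2).$$

Starting from $2\pi/\widehat r$, iterate

$$p\leftarrow p+\frac p{2\pi}\operatorname{Im}\frac{\widehat A_1(p)}{\widehat A_0(p)}.$$

Round every iterate, including the first, to the above grid. Leave $p$ unchanged if the denominator vanishes. On $E$, the errors obey $|e_{\rm new}|\le Ce^2+Cn^{-1/3}$. After $\lceil\log_2N\rceil$ steps, $\tilde r=2\pi/p$ has error $O(n^{-1/3})$.

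**Measuring the projection.** Put $K=\lceil(1+\delta/2)\sqrt{N/(2\beta)}\rceil$. Regard $L^2(\mu)$ as a real Hilbert space. Let $\mathsf P$ project onto the transforms of the real trigonometric polynomials with carrier $\tilde r$ and harmonics $1,\dots,K$. Each of the $2K$ coordinates of $\mathsf P\widehat F$ is one real feature mean. Output $q^\dagger=\|\mathsf P\widehat F\|_\mu^2$.

On $E$, truncate (1) and change its carrier to $\tilde r$. By (4),

$$\|(I-\mathsf P)F_u\|_\mu\le Cn^{-1/3}+Ce^{-\beta K^2/2}=o(n^{-1/4}).$$

It follows that

$$0\le\|\widehat F\|_\mu^2-q^\dagger\le o(n^{-1/2})+2\|\xi\|_\mu^2.$$

Also $\|\widehat F\|_\mu^2-U_n=(\widehat M/s-\|\widehat F\|_\mu^2)/(n-1)$. Thus $q^\dagger-U_n$ has mean square $o(1/n)$ on this branch of $E$, which gives (12). The conclusion of Section A.3 applies, since $q^\dagger\le\|\widehat F\|_\mu^2$ has bounded fourth moment.

The budget is $K+d_1^{-1}\sqrt{N/\kappa_1}+O(N^{1/4})$. Choosing $d_1$ large proves the stated count. □

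*Proof of Theorem 2(b).* We may take $m=\lfloor(1-\delta)\sqrt{N/(2\beta)}\rfloor$. Let $V$ consist of the real trigonometric polynomials with carrier one and harmonics $1,\dots,3m$. Its dimension is $D=6m$. Draw $u$ uniformly from $B(V)$.

Give $\mathbb R^n$ the norm $\|z\|_n^2=n^{-1}\sum_iz_i^2$, and let $P$ project onto $\{v(X):v\in V\}$. With probability $1-o(1)$,

$$\tfrac12\|v\|_\phi\le\|v(X)\|_n\le2\|v\|_\phi\quad(v\in V),\qquad\|PT\|_n\le1.$$

The first assertion follows from the Toeplitz bound and entrywise Gram-matrix variances $O(1/n)$. The second follows from $\mathbb E\|PT\|_n^2\le\tau^2D/n$. Condition on such $X,T$ and on the procedure's randomness. Identify $V$ with $\mathbb R^D$ using the empirical norm.

**A Gaussian comparison law.** The vector $y=P\Delta=u-PT$ is uniform on an ellipsoid. This ellipsoid lies in a ball of bounded radius about zero and contains a ball of radius $1/(2N)$. Its density is therefore at most

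$$(CN\sqrt D)^D=n^{o(1)}\tag{16}$$

times the standard Gaussian density. We first bound the probability of accurate estimation when $y$ is standard Gaussian, with $(I-P)\Delta$ held fixed.

The procedure sees $|y|$, through $\widehat M$, and $2m$ successive linear functionals of $y$. We may take their directions to be orthonormal, replacing a redundant query by a new direction. Given $|y|$, the vector is uniform on a sphere. After each query, its remaining component is again conditionally uniform on a sphere in the unqueried subspace. By induction, $|y|$ and the answers have the same joint law as for fixed orthonormal queries.

**The unqueried subspace.** The final subspace $W$ has codimension $2m$. It intersects nontrivially the span of harmonics $1,\dots,m+1$, and also the span of harmonics $2m,\dots,3m$. By (6), the difference between the extreme eigenvalues of the quadratic form $q|_W$ satisfies

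$$\Lambda\ge ce^{-\beta(m+1)^2}-Cm^2e^{-4\beta m^2}\ge n^{-1/2+\delta/2}.$$

Project $y$ onto the plane of two corresponding eigenvectors, and use polar coordinates $(\varrho,\vartheta)$. Then $\varrho^2\sim\chi_2^2$. The angle is uniform conditionally on the observations, $\varrho$ and the other components of $y$.

Under this conditioning, $q(y+PT)-\widehat q$ is a trigonometric polynomial of degree two in $\vartheta$. Its coefficient of $e^{2i\vartheta}$ is $\varrho^2\Lambda/4$. Its absolute value is consequently

$$\frac{\varrho^2\Lambda}4\prod_{j=1}^4|e^{i\vartheta}-z_j|$$

for some $z_j\in\mathbb C$. A value at most $t$ forces $e^{i\vartheta}$ within distance $(4t/(\varrho^2\Lambda))^{1/4}$ of some $z_j$. Since $\mathbb E\varrho^{-1/2}<\infty$,

$$\Pr(|\widehat q-q|\le t)\le C(t/\Lambda)^{1/4}.$$

For $t=n^{-1/2+\delta/4}$, this is $O(n^{-\delta/16})$. By (16), the probability under the original prior is $o(1)$. The worst-case risk is therefore at least $t^2/2$. Dividing by $\mathcal R_\infty\le C/n$ proves the claim. □

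## A.6 Signal-relative precision and sample-dependent proposals

*Proof of Theorem 3.* Fix a small $\theta>0$, to be chosen below. Uniform bounds on $F_u$ and $F_u'$ give a midpoint rule $\sigma$, independent of $n$, with

$$\Big|\int|F_u|^2d\sigma-q\Big|\le\varepsilon\theta/8$$

for every signal. Query its nodes and the pairs $w_j,w_j+1$, where

$$w_j=1+j\sqrt N/4,\qquad0\le j\le\lceil8/\sqrt\beta\rceil.$$

By (5), all queried errors are at most $n^{-1/3}$ outside an event of probability $O(n^{-3})$. We truncate the output to $[0,\sup_uq(u)]$, so that event contributes $o(q^2)$ to the risk. Work on its complement, and output zero whenever a formula below is undefined.

The statistic $q_0=\int|\widehat F|^2d\sigma$ is within $\varepsilon\theta/4$ of $q$. If $q_0\ge\theta$, output it. Its relative error is at most $\varepsilon/3$.

Otherwise $q\le2\theta$. By (2), a small $\theta$ forces $r$ to be large. From (1) and $|c_k/c_1|\le2L/a_-$,

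$$F_u(\omega)=c_1\psi(\omega-r)\{1+O(e^{-r})\}\qquad(1\le\omega\le r).$$

Let $w$ be the least $w_j$ with $|\widehat F(w_j)|\ge n^{-1/4}$. At the largest $w_j\le r-1$, we have $|F_u(w_j)|\ge n^{-1/32-o(1)}$. Thus $w$ exists and $w+1\le r$. Because $\psi(\cdot-r)$ increases up to $r$, both observations at $w,w+1$ equal $c_1\psi(\cdot-r)$ up to relative error $O(\zeta)$, where $\zeta=e^{-r}+n^{-1/12}$. Set

$$\widehat r=w+\frac12+\log\Big|\frac{\widehat F(w+1)}{\widehat F(w)}\Big|,\qquad\widehat a=\frac{2\widehat r\,|\widehat F(w)|}{\psi(w-\widehat r)},\qquad\widehat q=C_1\widehat a^{\,2}e^{-\beta\widehat r^{\,2}}.$$

Then $\widehat r=r+O(\zeta)$ and $\widehat a/a(g)=1+O(r\zeta)$. By (3), the relative error of $\widehat q$ is $O(r\zeta)$ plus a term tending uniformly to zero as $r\to\infty$. Since $r=O(\sqrt N)$, this is at most $\varepsilon/2$ for small $\theta$ and large $n$. □

*Proof of Proposition 1.* Put $U_\pm=\int(U^\omega)_\pm\pi_s(\omega)\,d\omega$. Given the rows, the statistic has mean $U_n=U_+-U_-$. By Cauchy–Schwarz, its conditional variance is at least

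$$\frac{(U_++U_-)^2-(U_+-U_-)^2}m=\frac{4U_+U_-}m,$$

with equality for $\nu\propto\pi_s|U^\omega|$. The least extra risk is therefore $4\mathbb E[U_+U_-]/m$, simultaneously for all signals.

We have $U_-\le\widehat M/[s(n-1)]$. By (2), $\mathbb EU_n^2\le Cq^2$ on $\mathcal F_n$. Hence $\mathbb E[U_+U_-]\le Cq/n\le C'q^2$, which proves the signal-relative assertion. With $x=r^2$,

$$\frac q{n\mathcal R_\infty}\asymp\frac{e^{-\beta x}}{xe^{-\gamma x}+1/n}.\tag{17}$$

Let $x_n\sim N/\gamma$ be the larger solution of $nxe^{-\gamma x}=1$. For $x\ge x_n$, the right side of (17) is at most $ne^{-\beta x_n}$. For $1\le x\le x_n$, it is at most $e^{(\gamma-\beta)x}/x$, which is maximized at an endpoint. The supremum thus has order

$$ne^{-\beta x_n}\asymp n^{1/(s+2)}N^{-(s+1)/(s+2)}.$$

For the lower bound, fix any profile and take $r^2=x_n$. Then $nq\to\infty$, so the signal belongs to $\mathcal F_n$ and $U_n/q\to1$ in probability. For each fixed $\omega$, $\sqrt nF_u(\omega)\to0$ because $\gamma<1$. Since $\|u\|_\infty\to0$, the variable $\sqrt n\widehat F(\omega)$ converges to a centered Gaussian in $\mathbb C$, while $\widehat M\to\tau^2$ in probability. Apply Fatou's lemma to

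$$(n-1)U_-=\int(\widehat M-n|\widehat F|^2)_+\,d\mu.$$

This gives $\mathbb E[U_-\mathbf 1\{U_n\ge q/2\}]\ge c/n$. As $U_+\ge U_n$, we obtain $\mathbb E[U_+U_-]\ge cq/n$. Equation (17) at $x_n$ completes the proof. □

# B RELATED WORK AND ATTRIBUTION

**Feature budgets.** The model, the precision criteria and estimates (2)–(3) come from Anonymous (2027), the closest earlier work. The maximization in Proposition 1 follows that paper's balance calculation. Random Fourier features are due to Rahimi & Recht (2007). Huggins & Mackey (2018) and Choi & Kim (2024) analyze their use in discrepancies and tests. Eguchi (2026) reweights sampled frequencies to cancel task-relevant error, conditionally on the data. Those works study specified feature statistics, whereas Theorems 1 and 2 optimize the estimator as well.

**Quadrature.** Dao et al. (2017), Derevianko & Plonka (2023) and Plonka et al. (2026) construct short Fourier approximations to the Gaussian. Ma et al. (2024) show that approximating a fixed Gaussian mixing law to smoothed accuracy $\epsilon$ takes order $\log(1/\epsilon)$ atoms. Those results replace an integral by a finite weighted sum. The fitted term $q(\widehat u)$ is not of that form.

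**Sampling and decoding.** Gröchenig et al. (2018) prove sampling above the critical density in Gaussian shift-invariant spaces. Lemma A.1 adapts their use of Beurling's weak limits to a truncated grid with Gaussian weights. Its limiting uniqueness statement is known, and the exponential change of variable also appears in Baranov et al. (2022). Fitting a model to feature means is the approach of compressive learning (Gribonval et al., 2021). Linear correction of a fitted quadratic functional is classical; see Bickel & Ritov (1988).

**Lower-bound tools.** Section A.4 ends with Le Cam's two-point argument and uses the cited inequalities (8)–(9). The use of Gaussian invariance against adaptive measurements is standard in information-based complexity (Traub et al., 1988). The importance density proportional to the absolute integrand goes back to Kahn & Marshall (1953).
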